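# HOW MUCH HARDWARE DOES IT TAKE TO REPLACE LAUNCH TIMING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An action-chunking controller whose inference calls cannot be cancelled gains from watching the state and choosing when to launch each call. We ask how much inference hardware would make this choice unnecessary. We compare one worker with state-aware launch timing against $k$ workers, each $\sigma$ times faster, whose scheduler does not see the physical state, and we require the pool to do at least as well on every finite-horizon MDP. For one worker that relaunches immediately, we find the exact speedup needed. It is at least two, with equality only for constant latency. For bounded latency, speedup $1+\Delta_{\max}/(k\Delta_{\min})$ suffices, and for large $k$ this is sharp in the worst case. Our main result determines the speedup that remains necessary with arbitrarily many workers when latency is unbounded and has a regular tail. It is $1$ for exponential and Weibull tails, $e^{v}$ for lognormal tails of log-variance $v$, infinite for Pareto tails, and $2$ for Gompertz tails. Below the threshold, every finite pool almost always fails some task that a single timed worker almost always solves.

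## 1 INTRODUCTION

Generative robot policies compute the next chunk of actions while the current chunk is being executed (Black et al., 2025). A call takes several control steps and cannot use anything that happens after its launch. Anonymous (2027) studies a single worker whose calls cannot be cancelled, and shows that launching as soon as the worker is free can be a mistake: the worker may be busy when something important happens. That paper learns a meta policy that watches the state and chooses between waiting and launching.

A system designer has another option, which is to make inference faster or to run more copies of it. With constant latency, a worker that is twice as fast can finish its current call and then a new one within the original latency. With random latency the comparison is less clear. A scheduler that cannot see events must keep launching in case one occurs, and each launch risks tying up a worker for a long time. This leads to our question:

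*How many workers, and how much speed, make state-aware launch timing unnecessary on every task?*

Both sides may design their generators and buffer rules, so the answer measures the part of the value of timing that a better generator cannot supply. Our contributions are as follows.

- We give a necessary and sufficient condition for immediate launch under one latency law to match every timed controller under another (Section 4.1). It yields an exact formula for the required speedup.

- For bounded latency, we show that a speedup of $1+O(1/k)$ suffices with $k$ workers, and we find the sharp worst-case constant (Section 4.2).

- For unbounded latency with a regular tail, we compute the limit of the required speedup as $k\to\infty$ (Section 5). In particular, under Pareto latency no finite number of workers at any finite speed replaces one timed worker.

## 2 Related Work

**Real-time inference for action chunking.** Real-time chunking adapts the generator to delayed execution (Black et al., 2025). Anonymous (2027) introduces the launch-timing problem that we start from, and compares schedules for a fixed generator on fixed hardware. The closest work on adding hardware is Riemer et al. (2025). They show that, for any mean inference time, enough staggered workers remove the regret caused by steps without a new action. The round-robin schedule in our Theorem 2 is their maximum-time staggering. Our benchmark is the full value of a state-aware controller, and Theorem 3 shows that adding workers does not always reach it.

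**Sampling under random delay.** Immediate launch is called zero-wait sampling in the age-of-information literature. Sun et al. (2017) show that it need not minimize age. Sun et al. (2020) and Ornee & Sun (2019) derive optimal signal-aware samplers for Wiener and Ornstein–Uhlenbeck sources and compare them with signal-agnostic ones, extending a comparison made by Åström & Bernhardsson (2002). Li et al. (2025) jointly optimize sampling and actions in a given MDP, with a sampler that is blind in our sense. Fidler et al. (2023) bound age tails for parallel channels, and Li et al. (2026) use preemption to control heavy tails. These works treat a given source, MDP or age metric. We know of no earlier result that determines the hardware needed to match state-aware timing on all MDPs.

**Resource augmentation and renewal theory.** Trading speed for information goes back to Kalyanasundaram & Pruhs (2000). Comparing information structures over all decision problems, by simulating one with another, goes back to Blackwell (1953). The factor two for polling with constant delay is folklore. Our heavy-tail threshold comes from the waiting-time paradox, and the constant $e^v$ is the factor by which size bias rescales a lognormal law (Arratia et al., 2019). We also borrow from queueing theory the idea that a very long job in effect removes a server (Foss & Korshunov, 2012).

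## 3 Timed and Blind Control under Inference Delay

A *task* is a finite-horizon MDP with finite state and action sets, an initial distribution, and a tick length $\theta>0$. At time $h\theta$, for $h=0,\dots,H-1$, state $s_h$ appears and action $a_h$ is executed. The value of a controller is its expected total reward.

The latency $\Delta$ has distribution function $F$ and tail $\bar F=1-F$. Throughout,
$$\Delta_{\min}:=\operatorname{ess\,inf}\Delta>0,\qquad \mu:=\mathbb E\Delta<\infty .$$
We write $Q_X$ for the quantile function of $X$. We write $X\preceq F$ if $\mathbb P(X>t)\le\bar F(t)$ for all $t$.

**Interaction protocol.** A $(k,\sigma)$*-pool* has $k$ workers of speed $\sigma\ge1$. A call may be launched on an idle worker at any real time and cannot be cancelled. The $i$-th call lasts $\Delta_i/\sigma$, where the $\Delta_i$ are i.i.d. with law $F$ and independent of the task. At any instant, returns are processed first, then the tick, then launches.

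The *record* lists the calls that have returned, with their indices, launch times, return times and outputs. A controller consists of three measurable, non-anticipating maps. They share a clock and a random seed that is independent of everything else.

- The **generator** $\pi_{\rm chunk}$ computes a call's output from the physical history and the record at its launch.
- The **executor** chooses each action from the current record. Any buffer-update rule is a special case.
- The **meta policy** $\pi_{\rm meta}$ decides when to launch. It sees the record and its own earlier launches. The controller is *timed* if the meta policy also sees the physical history, and *blind* otherwise.

A blind meta policy may therefore react to returned chunks. The controllers of Anonymous (2027) are timed controllers on a $(1,1)$-pool.

**Definition 1.** A class of controllers *replaces timing* if, for every task and every timed controller on a $(1,1)$-pool, some member of the class has at least the same value.

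Let $\sigma_k$ be the infimum of the speeds at which blind controllers on a $(k,\sigma)$-pool replace timing, with $\inf\emptyset=\infty$. Define $\sigma_{\rm imm}$ likewise for one worker that launches at time $0$ and at every return. Workers may be left idle, so
$$\sigma_\infty:=\lim_{k\to\infty}\sigma_k\le\dots\le\sigma_2\le\sigma_1\le\sigma_{\rm imm}.$$

**Simulating a timed controller.** Fix a schedule that uses only launch and return times. A *response rule* receives request times $\tau_1,\tau_2,\dots$. For request $j$ it produces a response time $R_j$ and a summary $Y_j$ that includes $Y_{j-1}$, $\tau_j$ and $R_j$. We set $\tau_0=R_0=0$ and take $Y_0$ empty.

Requests are *admissible* if $\tau_j\ge\tau_{j-1}+R_{j-1}$ and $\tau_j$ is a function of $(\omega,Y_{j-1})$, where $\omega$ is a random element independent of the latencies. The rule is *valid* if the following hold for all admissible requests.

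- **(R1)** Some call launched at or after $\tau_j$ has returned by $\tau_j+R_j$.
- **(R2)** From $\tau_1,\dots,\tau_j$ and the launch and return times so far, one can recognize the time $\tau_j+R_j$ when it arrives, and then compute $Y_j$.
- **(R3)** Given $(\omega,Y_{j-1})$, the law of $R_j$ is $K_j(\cdot\mid Y_{j-1},\tau_j)\preceq F$, where the kernel $K_j$ does not depend on how requests are chosen.

**Lemma 1 (Simulation).** *Suppose a schedule has a valid response rule. For every timed controller on a $(1,1)$-pool, some blind controller with this schedule has exactly the same law of the physical trajectory. Each of its calls evaluates the original generator at most once.*

The proof is in Appendix A.1. Each call works out when the timed controller would last have launched, and runs the generator on the input from that moment. The executor then holds the result for just long enough that the apparent latencies are i.i.d. with law $F$.

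## 4 When Hardware Replaces Timing

### 4.1 One Worker with Immediate Launch

Run calls back to back from time $0$, with i.i.d. positive durations of law $G$. Let $R_G(x)$ be the time from $x$ until the first call launched at or after $x$ returns. Recall that $F$ is *new better than used* (NBU) if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$.

**Theorem 1 (Immediate launch).** *Immediate launch with duration law $G$ replaces timing if and only if $R_G(x)\preceq F$ for every $x\ge0$. Consequently,*
$$\sigma_{\rm imm}=\sup_{x\ge0}\ \sup_{0<q<1}\frac{Q_{R_F(x)}(q)}{Q_\Delta(q)}\ \ge\ 2,$$
*and $\sigma_{\rm imm}=2$ if and only if $\Delta$ is constant. If $F$ is NBU and $\Delta'$ is an independent copy of $\Delta$, then $\sigma_{\rm imm}=\sup_q Q_{\Delta+\Delta'}(q)/Q_\Delta(q)$.*

The proof is in Appendix B.1. It shows that tasks with a single event already decide the comparison for all MDPs. It also covers the discrete model, in which the tick is $1$, latencies are positive integers, and launches occur at ticks. There the criterion is the same with $x$ restricted to integers.

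### 4.2 Several Workers with Bounded Latency

**Theorem 2 (Bounded latency).** *Suppose $\Delta_{\max}:=\operatorname{ess\,sup}\Delta<\infty$, and let $\kappa=\Delta_{\max}/\Delta_{\min}$. Then*
$$\sigma_k\le1+\kappa/k .$$
*For constant latency, equality holds for every $k$. For $\kappa>1$ and $k\ge\kappa/(\kappa-1)$, the supremum of $\sigma_k$ over laws with ratio $\kappa$ equals $1+\kappa/k$.*

The proof is in Appendix B.2. Under bounded latency, then, any speedup above one suffices once there are enough workers.

## 5 What Extra Workers Cannot Buy

### 5.1 The Limiting Speedup

Now let $\Delta$ be unbounded, and put $\Lambda=-\log\bar F$.

**Assumption 1 (Regular tail).** *There is $\gamma\in[0,\infty]$ such that, for every $c>1$,*
$$\frac{\Lambda(ct)-\Lambda(t)}{\log t}\longrightarrow\gamma\log c\qquad(t\to\infty).$$

This holds, for example, if the hazard rate satisfies $t\Lambda'(t)/\log t\to\gamma$. We call $\Lambda$ *doubling* if $\limsup_{t\to\infty}\Lambda(2t)/\Lambda(t)<\infty$. It is always doubling when $\gamma<\infty$ (Appendix C.1).

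**Theorem 3 (Limiting speedup).** *Suppose Assumption 1 holds. With $e^{1/0}=\infty$ and $e^{1/\infty}=1$,*
$$\sigma_\infty=\begin{cases}e^{1/\gamma},&\text{if $\Lambda$ is doubling},\\ 2,&\text{otherwise}.\end{cases}$$
*If $1\le\sigma<\sigma_\infty$, then for every $k$ and every $\varepsilon>0$ there is a pass/fail task with tick $1$ such that*

- *some timed controller on a $(1,1)$-pool passes with probability at least $1-\varepsilon$;*
- *every blind controller on a $(k,\sigma)$-pool passes with probability at most $\varepsilon$.*

*Finally, $\sigma_{\rm imm}<\infty$ if and only if $\gamma>0$.*

The proof is in Appendix C. By the last statement, either one sufficiently fast worker with immediate launch replaces timing, or no finite pool does.

### 5.2 Where the Thresholds Come From

**Heavy tails.** A rough calculation for a single event suggests that a few workers should suffice. If $\bar F(t)=t^{-\alpha}$, a continually busy worker is blocked for a further time $t$ with probability of order $t^{1-\alpha}$. All $k$ workers are blocked with probability of order $t^{-k(\alpha-1)}$, which is far below $\bar F(t)$ once $k>\alpha/(\alpha-1)$.

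Theorem 3 shows that this suggestion is wrong. A task with many events can detect the loss of just *one* worker, by repeating a subtask that $k-1$ workers cannot solve. Over a period of length $T$, unpredictable events force a blind pool to make about $T$ calls, while a timed worker needs only $T^{o(1)}$. The pool therefore loses a worker for time $T$ with probability about $T\bar F(\sigma T)$. The timed worker is lost for that long with probability about $\bar F(T)$. The ratio is $T^{1-\gamma\log\sigma+o(1)}$, which gives the threshold $e^{1/\gamma}$. The proof makes this an induction on $k$.

**Very light tails.** A pool can miss a deadline $t$ because each worker has two consecutive calls of duration about $t/2$. This has probability about $\bar F(\sigma t/2)^{2k}$. If $\Lambda$ is not doubling and $\sigma<2$, this far exceeds $\bar F(t)$ for suitable $t$, whatever $k$ is.

**The matching schedule.** The upper bound divides the workers into groups and launches the groups in rotation. Its response rule reveals very little about calls that are still running. As a result, adaptive requests cannot single out moments when the pool is likely to be blocked.

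## 6 Examples

Table 1 evaluates Theorems 2 and 3. Where necessary, the laws are shifted by a positive constant so that $\Delta_{\min}>0$. The size of the shift does not affect the entries.

*Table 1: Speedup needed with arbitrarily many blind workers.*

| Latency law | $\gamma$ | $\Lambda$ doubling | $\sigma_\infty$ |
|---|---|---|---|
| Bounded | – | – | $1$ |
| Gompertz | $\infty$ | no | $2$ |
| Half-normal, exponential, Weibull | $\infty$ | yes | $1$ |
| Lognormal, log-variance $v$ | $1/v$ | yes | $e^{v}$ |
| Pareto, index $\alpha>1$ | $0$ | yes | $\infty$ |

**Uniform latency.** For the uniform law on an interval, $\sigma_{\rm imm}=1+\sqrt{\mu/\Delta_{\min}}$ (Appendix B.1). On $[4,8]$, the continuous version of a law used by Anonymous (2027), this is about $2.22$. With four staggered workers, speedup $1.5$ suffices by Theorem 2.

**Constant latency in ticks.** In the discrete model, immediate launch with constant latency $\Delta'$ replaces timing with constant latency $\Delta$ exactly when $2\Delta'-1\le\Delta$. This includes $\Delta'=\Delta=1$, the latency in Proposition 1 of Anonymous (2027). The gain from waiting in that example therefore depends on holding the generator and buffer rule fixed. For every constant $\Delta\ge2$, some task has a gain that no such redesign recovers.

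## 7 Conclusion

The hardware needed to replace launch timing depends on the shape of the latency law. For bounded latency, extra workers can substitute for almost all extra speed. For lognormal latency a fixed speedup remains necessary, and for Pareto latency no finite pool suffices.

These are worst-case statements over tasks. The separating tasks in Theorem 3 have long horizons, and the proofs rely on calls being impossible to cancel. The upper bounds let a call use a stored observation, let the executor delay a hand-over, and treat meta-policy computation as free on both sides. They do not cover a frozen generator that must always use the newest observation. State-dependent latency, and the exact value of $\sigma_k$ for a general law and finite $k$, remain open.

## A Proofs and Details for Section 3

### A.1 Proof of Lemma 1

We use the distributional transform (Rüschendorf, 2009): if $R$ has law $K$ and $U$ is an independent uniform variable on $(0,1)$, then $V=K((-\infty,R))+UK(\{R\})$ is uniform and $R=Q_R(V)$ almost surely.

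**The virtual run.** Realize the task as a deterministic function of the actions and a noise sequence $\xi$. Let $\zeta$ be the timed controller's seed, let $U_1,U_2,\dots$ be fresh uniform variables, and put $\omega=(\xi,\zeta,(U_j)_j)$.

We define virtual latencies recursively. Let $\tau_j$ be the $j$-th launch time of the timed controller when it is run with $\xi$, $\zeta$ and latencies $\widehat\Delta_1,\dots,\widehat\Delta_{j-1}$. If it makes no further launch, insert a dummy launch at the first idle time at or after $H\theta$. Submit $\tau_j$ as a request. Apply the transform to $R_j$, using $K_j(\cdot\mid Y_{j-1},\tau_j)$ and $U_j$, to obtain $V_j$. Set $\widehat\Delta_j=Q_\Delta(V_j)$.

By (R3), $\widehat\Delta_j\ge R_j$. The timed controller has one worker and cannot cancel, so
$$\tau_{j+1}\ge\tau_j+\widehat\Delta_j\ge\tau_j+R_j.\tag{1}$$
Also, $\tau_{j+1}$ is a function of $(\omega,Y_j)$. The requests are therefore admissible.

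Condition on $(\xi,\zeta,U_1,\dots,U_{j-1},Y_{j-1})$. This fixes $\tau_j$ and all earlier virtual latencies. Under this conditioning $R_j$ has law $K_j$ and $U_j$ is independent of it, so $\widehat\Delta_j$ has law $F$. Hence the $\widehat\Delta_j$ are i.i.d. and independent of $(\xi,\zeta)$. The virtual run thus has the law of a true timed run.

**The blind implementation.** The blind controller has seed $(\zeta,(U_j)_j)$. We show, by induction over ticks, launches and returns in time order, that its physical history equals the virtual one and that its seed and record determine the current virtual record.

By the induction hypothesis, a real call launched at time $u$ can replay the timed meta policy up to $u$. It finds the last virtual launch $\tau_j\le u$ and evaluates the original generator on the input at $\tau_j$. It outputs the resulting chunk together with $\tau_1,\dots,\tau_j$. If there has been no virtual launch, it outputs nothing.

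By (R1), some real call launched at a time $u\ge\tau_j$ returns by $\tau_j+R_j$. Its duration is positive, so (1) gives $u<\tau_{j+1}$. This call therefore carries chunk $j$. By (R2), the executor can compute $\widehat\Delta_j$ at time $\tau_j+R_j$. It adds chunk $j$ to the virtual record at time $\tau_j+\widehat\Delta_j$, which is no earlier. Applying the original executor to the virtual record then gives the virtual action at every tick. This closes the induction. □

### A.2 Alarms

All our lower bounds use one building block. In an *alarm*, a uniform symbol from an alphabet of size $A$ appears in the state at a random tick $\tau$, independent of the symbol. The alarm is *passed* if the action at time $\tau+d$ equals the symbol. The deadline $d$ is a multiple of the tick and may depend on $\tau$.

Before $\tau$, the state shows only that the alarm has not yet occurred. This is a finite MDP in which the alarm is triggered at each tick with the appropriate conditional probability. Different alarms in a task are independent, and the state stores which ones were passed.

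An alarm is *answered* if some call launched at or after $\tau$ returns by $\tau+d$. An idle timed worker answers and passes with probability $F(d)$ by launching at $\tau$.

The *quiet run* has the same seed, latencies and other randomness, but this alarm never appears. We extend the controller arbitrarily to such histories. The quiet run is independent of $\tau$ and the symbol.

**Lemma 2.** *For a blind controller, the first return of a call launched at or after $\tau$ occurs at the same time in the true and quiet runs, and all launches before that time agree. Given that the alarm is unanswered, it is passed with probability at most $1/A$.*

*Proof.* Calls launched before $\tau$ have the same outputs in both runs. By induction in time, the two records agree until a later call returns. Hence the launches and actions agree until then. Whether the alarm is answered is thus determined by $\tau$ and the quiet run. If it is unanswered, so is the action at $\tau+d$. Both are independent of the symbol. □

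## B Proofs for Section 4

### B.1 Proof of Theorem 1

**Sufficiency.** Let $\tau_j+R_j$ be the return time of the first call launched at or after $\tau_j$, and let $Y_j=(\tau_i,R_i)_{i\le j}$. Conditions (R1) and (R2) are immediate.

Given $\omega$, the index of the call that answers request $j-1$ is a stopping time for the duration sequence. The durations up to that index determine $Y_{j-1}$. A fresh sequence of back-to-back calls therefore starts at $\tau_{j-1}+R_{j-1}$. The conditional law of $R_j$ is that of $R_G(\tau_j-\tau_{j-1}-R_{j-1})$, which gives (R3). Lemma 1 applies.

**Necessity.** Suppose $\mathbb P(R_G(x)\le d)<F(d)$. We may take $x$ and $d$ rational. Indeed, $x\mapsto x+R_G(x)$ is almost surely a left-continuous step function. Take rationals $x'\uparrow x$, with $x'=0$ if $x=0$, and rationals $d'$ with $x'+d'\downarrow x+d$. Then $\mathbb P(R_G(x')\le d')\to\mathbb P(R_G(x)\le d)$, while $F(d')\ge F(d)$.

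Choose a tick dividing $x$ and $d$, and place a binary alarm at time $x$ with deadline $d$. A timed controller that guesses when it is late passes with probability $(1+F(d))/2$. By Lemma 2, immediate launch passes with probability at most $(1+\mathbb P(R_G(x)\le d))/2$, which is smaller. In the discrete model, both directions hold with all times integers.

**The formulas.** If $G$ is the law of $\Delta/\sigma$, then $R_G(x)$ has the law of $R_F(\sigma x)/\sigma$. Stochastic order is the pointwise order of quantiles, so the formula for $\sigma_{\rm imm}$ follows.

For $0<x\le\Delta_{\min}$ we have $R_F(x)=\Delta_1+\Delta_2-x$. Letting $x\downarrow0$ gives
$$Q_{\Delta+\Delta'}\le\sigma_{\rm imm}\,Q_\Delta.\tag{2}$$
Integrating over $(0,1)$ gives $\sigma_{\rm imm}\ge2$. If equality holds, $(\Delta+\Delta')/2$ has the law of $\Delta$. Then $(\mathbb Ee^{-\Delta/2})^2=\mathbb Ee^{-\Delta}$, so $\Delta$ is constant.

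Suppose $F$ is NBU, and let $S_0=0,S_1,\dots$ be the launch times. The probability that the first launch strictly after $x$ comes later than $x+y$ is
$$\sum_i\mathbb E\big[\mathbb 1\{S_i\le x\}\bar F(x-S_i+y)\big]\le\bar F(y)\sum_i\mathbb E\big[\mathbb 1\{S_i\le x\}\bar F(x-S_i)\big]=\bar F(y).$$
The answering call's duration is independent of the wait for its launch. So $R_F(x)$ is stochastically at most $\Delta+\Delta'$, and (2) gives the NBU formula. A constant is NBU, and for it the formula gives $2$. □

**The uniform law.** Let $w=\Delta_{\max}-\Delta_{\min}$. For $q\ge1/2$,
$$Q_{\Delta+\Delta'}(q)=2\Delta_{\max}-w\sqrt{2(1-q)}\le2Q_\Delta(q).$$
For $q=y^2/2\le1/2$, the requirement is $2\Delta_{\min}+wy\le\sigma(\Delta_{\min}+wy^2/2)$. The worst case is $y=1/\sigma$, which gives $\sigma(\sigma-2)\ge w/(2\Delta_{\min})$. Hence $\sigma_{\rm imm}=1+\sqrt{\mu/\Delta_{\min}}$.

### B.2 Proof of Theorem 2

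**Upper bound.** Let $\sigma=1+\kappa/k$. Launch the workers in rotation, one every $\Delta_{\max}/(\sigma k)$ time units, so that each is idle when its turn comes. Respond when the first call launched at or after $\tau_j$ returns, and let $Y_j=(\tau_i,R_i)_{i\le j}$.

This call differs from all earlier answering calls. Its latency $\Delta'$ therefore has law $F$ given $(\omega,Y_{j-1})$. Moreover,
$$R_j\le\frac{\Delta_{\max}/k+\Delta'}{\sigma}\le\frac{(\kappa/k+1)\Delta'}{\sigma}=\Delta'.$$
The rule is valid, and Lemma 1 applies.

**Lower bound.** We claim that if blind controllers on a $(k,\sigma)$-pool replace timing, then
$$k\,\mathbb E(\sigma d-\Delta)^+\ge\mu F(d)\qquad\text{for all }d>0.\tag{3}$$
Take a tick $\theta$ dividing $d$ and a multiple $W$ of $\theta$. Use one alarm with deadline $d$, uniform over the ticks in $[0,W)$.

Let $\nu$ be the number of launches by time $W+d$ in the quiet run. These calls have total duration at most $k(W+d+\Delta_{\max})$. The event $\{\nu\ge i\}$ is independent of $\Delta_i$, so
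$$\mathbb E\nu\le k\sigma(W+d+\Delta_{\max})/\mu .$$
Call $i$ can answer the alarm for at most $(d-\Delta_i/\sigma)^+/\theta+1$ values of $\tau$. By Lemma 2 and the same independence, the blind controller passes with probability at most
$$\frac{\mathbb E\nu}{W}\Big(\mathbb E(d-\Delta/\sigma)^++\theta\Big)+\frac1A.$$
For some blind controller this must be at least $F(d)$. Letting $W,A\to\infty$ and $\theta\to0$ proves (3).

For constant latency, take $d=\Delta$ to get $k(\sigma-1)\ge1$.

For $\kappa>1$, let $\Delta$ equal $1$ with probability $p$ and $\kappa$ otherwise, and take $d=1$. If $\sigma\le\kappa$, then (3) reads $k(\sigma-1)\ge\mu$. Hence $\sigma_k\ge\min\{\kappa,1+\mu/k\}$. When $k\ge\kappa/(\kappa-1)$, this tends to $1+\kappa/k$ as $p\to0$. □

## C Proofs and Details for Section 5

### C.1 Preliminary Bounds

Markov's inequality gives $\Lambda(t)\ge\log(t/\mu)$. If $\gamma<\infty$, then $\Lambda(2t)-\Lambda(t)=O(\log t)$, so $\Lambda$ is doubling. Summing over dyadic scales also gives
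$$\Lambda(t)=O(\log^2t)\qquad\text{when }\gamma<\infty.\tag{4}$$
In particular, a non-doubling $\Lambda$ has $\gamma=\infty$.

Appendix C.2 proves the upper bound on $\sigma_\infty$. Appendices C.3–C.5 prove the separation, which implies the lower bound. If $\gamma=\infty$ and $\Lambda$ is doubling, the lower bound $\sigma_\infty\ge1$ holds by definition. Appendix C.6 treats $\sigma_{\rm imm}$.

### C.2 The Upper Bound

Suppose either that $\Lambda$ is doubling and $\sigma>e^{1/\gamma}$, or that it is not doubling and $\sigma>2$. We construct a finite pool and a schedule with a valid response rule.

**Constants.** Put $c=\sigma/(1+\eta)$. In the first case, choose $\eta>0$ small enough that $c>e^{1/\gamma}$. In the second, take $\eta=1$. In both cases $c>1$ and $\gamma\log c>1$, so there is $\beta>0$ with
$$\bar F(cy)\le y^{-1-\beta}\bar F(y)\qquad\text{for all large }y.\tag{5}$$

Choose $b\in(\Delta_{\min},\sigma\Delta_{\min})$ and $\delta>0$ with $(1+\eta)\delta+b/\sigma\le\Delta_{\min}$. Let $\rho=\bar F(b)\in(0,1)$. There is $C\ge1$ such that
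$$\Lambda(t)\le C\,\Lambda\big(b+\eta(\sigma-1)t\big)\qquad\text{for all }t\ge0.\tag{6}$$
In the first case, this follows from repeated doubling for large $t$ and from $\Lambda(b)>0$ for bounded $t$. In the second case $\eta(\sigma-1)\ge1$, so $C=1$ works.

Fix an integer $n>C$ with $\rho^{n-C}\le1/2$ and $n\rho^{n-1}\le1/2$. A large integer $m$ is chosen below.

**Schedule.** Use $k=nm$ workers in $m$ groups of $n$. Batch $i=0,1,\dots$ consists of $n$ simultaneous calls on group $i\bmod m$. Let $M_i$ be the longest duration in batch $i$. The batches are launched at times
$$T_0=0,\qquad T_i=\max\{T_{i-1}+\delta,\ T_{i-m}+M_{i-m}\},$$
where the second term is omitted for $i<m$. Each group is idle when it is launched, and $T_i$ depends only on batches $0,\dots,i-m$.

**Response rule.** For a request at $\tau$, let $l$ be the first batch with $T_l\ge\tau$. Put
$$O=T_l-\tau,\qquad w=b/\sigma+\eta O.$$
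Call batch $l$ *prompt* if one of its calls lasts at most $w$. Set $R=O+w$ if it is prompt, and $R=O+M_l$ otherwise. Add the following to the summary:

- all durations in batches $0,\dots,l-m$;
- whether batch $l$ is prompt;
- all durations in batch $l$, if it is not prompt.

A batch is *exposed* once all its durations are in the summary. Every exposed batch has finished by $\tau+R$. Conditions (R1) and (R2) follow.

**Conditional law of the batches.** Given $\omega$, the summary is generated by a sequence of queries. Each query concerns one batch and is determined by earlier answers. To find $l$, we compute successive values $T_i$, exposing batch $i-m$ each time. We then test batch $l$ for promptness, and expose it if the test fails.

Conditioning a product law on a function of one coordinate leaves a product law. Hence, given $(\omega,Y_{j-1})$, the batches are independent, and each is of one of three kinds:

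1. exposed, and so fixed;
2. conditioned only on being prompt, an event of probability at least $1-\rho^n\ge1/2$;
3. unconditioned.

No batch is tested twice, because each request comes strictly after the launch of the previous answering batch. This conditional law is determined by $Y_{j-1}$, which gives the kernel in (R3).

All probabilities below are under this law, with $\tau=\tau_j$. Every unexposed batch satisfies
$$\mathbb P(M_i>y)\le2n\bar F(\sigma y).\tag{7}$$
It remains to show that $\mathbb P(R>t)\le\bar F(t)$. This is trivial for $t<\Delta_{\min}$, so let $t\ge\Delta_{\min}$.

**• Prompt responses.** If batch $l$ is prompt and $R>t$, then $O>u:=(t-b/\sigma)/(1+\eta)\ge\delta$. Since $T_{l-1}<\tau$, the second term must attain the maximum defining $T_l$. Thus $i=l-m$ satisfies
$$T_i<\tau-(m-1)\delta,\qquad T_i+M_i>\tau+u.$$
Batches exposed in $Y_{j-1}$ have finished by $\tau$, so batch $i$ is not one of them.

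For each fixed $i$, the variables $M_i$ and $T_i$ are independent. The $T_i$ are at least $\delta$ apart. A union bound using (7) therefore gives
$$\mathbb P(O>u)\le2n\sum_{g\ge m-1}\bar F\big(\sigma(u+g\delta)\big)=2n\sum_{g\ge m-1}\bar F\big(c(t+y_g)\big),$$
where $y_g=(1+\eta)g\delta-b/\sigma$. For large $m$, (5) bounds this by $2n\bar F(t)\sum_{g\ge m-1}y_g^{-1-\beta}$. Choose $m$, independently of $t$, so that the bound is at most $\bar F(t)/2$.

**• Other responses.** Condition further on the queries that determine $l$ and $O$. Batch $l$ has not been queried, so it has its original law.

Suppose $O\le(1-1/\sigma)t$. If the batch is not prompt and $R>t$, then one of its unscaled latencies exceeds $t$ and the others exceed $b$. This has probability at most $n\rho^{n-1}\bar F(t)\le\bar F(t)/2$.

Suppose instead that $O>(1-1/\sigma)t$. Then $\sigma w\ge b+\eta(\sigma-1)t$. By (6), the batch fails to be prompt with probability at most
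$$\bar F\big(b+\eta(\sigma-1)t\big)^n\le\rho^{n-C}\bar F(t)\le\bar F(t)/2.$$

Adding the two kinds of response proves (R3). Lemma 1 gives $\sigma_{nm}\le\sigma$. □

### C.3 Restriction and Amplification

All remaining tasks are pass/fail tasks with tick $1$. A timed controller *completes* a task if it passes and its worker is idle at the end. Fix $\sigma$, and let $\mathrm{Sep}(k)$ be the following statement:

> For every $\varepsilon>0$, there is a task that some timed controller on a $(1,1)$-pool completes with probability at least $1-\varepsilon$, and that every blind controller on a $(k,\sigma)$-pool passes with probability at most $\varepsilon$.

**Restriction.** Suppose an independent copy of a subtask starts at a fixed time $t_0$. Condition on the seed, the physical history before $t_0$, and the latencies of all calls launched before $t_0$, including pending ones. Later latencies are still i.i.d. with law $F$. The return times and outputs of pending calls are now constants.

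A blind controller therefore acts on the copy as a blind controller that leaves some workers unused for a while. If a pending call outlasts the copy, it acts as a blind controller with $k-1$ workers.

**Lemma 3 (Amplification).** *Suppose there are tasks that a timed controller completes with probability at least $1-p$ and that every blind $(k,\sigma)$-controller fails with probability at least $q>0$, with $p/q$ arbitrarily small. Then $\mathrm{Sep}(k)$ holds.*

*Proof.* For $\varepsilon<1$, concatenate $J=\lceil\log(1/\varepsilon)/q\rceil$ independent copies and require all to be passed. By restriction, a blind controller passes with probability at most $(1-q)^J\le\varepsilon$. The timed controller fails to complete with probability at most $Jp\le(1+\log(1/\varepsilon))\,p/q$, which can be made at most $\varepsilon$. □

### C.4 The Lower Bound for Heavy Tails

Let $\gamma<\infty$ and $1\le\sigma<e^{1/\gamma}$. We prove $\mathrm{Sep}(k)$ by induction. For $k=0$, use one alarm at time $0$ with a large alphabet and a long deadline.

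Assume $\mathrm{Sep}(k-1)$. Take a task $\mathcal M_0$, of horizon $H_0$, that a timed controller completes with probability at least $1/2$ and that $k-1$ blind workers pass with probability at most $1/8$. The timed controller makes at most $n_0=\lceil H_0/\Delta_{\min}\rceil$ calls in it.

**Constants.** Fix an integer $d$ with $F(d)\ge1/2$. Fix $\delta\in(0,1/4)$ such that $c=\sigma(1+\delta)/(1-2\delta)$ satisfies $\gamma\log c<1$.

There are arbitrarily large $T$ with
$$\Lambda(T)\le2\Lambda(T^{0.9}).\tag{8}$$
Otherwise, for a large $t_0$ and $t_i=t_0^{(10/9)^i}$, we would have $\Lambda(t_i)\ge2^i\Lambda(t_0)$. But (4) gives $\Lambda(t_i)=O((100/81)^i)$.

Let $T\to\infty$ through values satisfying (8), and set
$$r=\lceil3\log_2\log T\rceil,\quad m=4^r,\quad \ell=\lceil T/m\rceil,\quad N=\Big\lfloor\frac{\ell}{4d}\Big\rfloor,\quad \nu=\Big\lfloor\frac{N}{10m}\Big\rfloor.$$
Then $m=T^{o(1)}$, while $\ell$, $N$ and $\nu$ are all $T^{1-o(1)}$.

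**The task.** There are $2m$ slots of length $\ell$, followed by an empty period of length $\lceil T\rceil$. Each slot contains:

- an alarm at an offset uniform on $\{0,d,\dots,(N-1)d\}$, with deadline $d$ and alphabet size $10m$;
- $r$ consecutive independent copies of $\mathcal M_0$, starting at offset $Nd+1$.

For large $T$, all of this fits in the first half of the slot. A slot is passed if its alarm and all its copies are passed. The task is passed unless some $m$ consecutive slots all fail.

**• The timed controller.** It skips a slot if its worker is busy at the start. Otherwise it *attempts* the slot: it launches at the alarm and then runs its controller for each copy, giving up if the worker is busy when a copy begins. Given the past, an attempt passes with probability at least $2^{-r-1}$. The controller makes at most $n=2m(1+rn_0)=T^{o(1)}$ calls.

Consider three bad events.

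1. Some call lasts more than $(1-2\delta)T$. This has probability at most $n\bar F((1-2\delta)T)$.
2. Two calls each last more than $\ell/2$. Since $\ell/2\ge T^{0.9}$, (8) bounds the probability by $n^2\bar F(T)$.
3. Some $\lceil\delta m\rceil$ consecutive attempts all fail. This has probability at most $2m\exp(-\delta2^{r-1})\le2m\exp(-\tfrac\delta2\log^3T)$, which is $o(\bar F(T))$ by (4).

Suppose none of them occurs. Calls are launched only in first halves of slots, so a call that causes a skip lasts more than $\ell/2$. There is at most one such call, and it causes at most $(1-2\delta)m+1\le(1-\delta)m$ skips. Any $m$ consecutive slots thus contain at least $\lceil\delta m\rceil$ attempts, and one of these passes. The worker is also idle at the end of the empty period.

The controller therefore fails to complete with probability at most
$$p=T^{o(1)}\,\bar F\big((1-2\delta)T\big).\tag{9}$$

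**• A blind controller that launches rarely.** Let $E$ be the event that at least $\nu$ calls are launched in the first $m$ slots. Suppose $\mathbb P(E)\le1/2$.

Fix one of these slots, with alarm time $\tau$. If $E$ fails and this alarm is answered, then the first launch at or after $\tau$ lies in $[\tau,\tau+d)$ and is among the first $\nu$ launches. By Lemma 2, it is also among the first $\nu$ launches of the quiet run. Those launches are independent of $\tau$ and meet at most $\nu$ of the $N$ disjoint candidate intervals. So this event has probability at most $\nu/N\le1/(10m)$.

The alarm is passed without being answered with probability at most $1/(10m)$. Passing the task requires passing one of the first $m$ alarms, so $\mathbb P(E^c\text{ and pass})\le1/5$. The controller fails with probability at least $3/10$.

**• A blind controller that launches often.** Now suppose $\mathbb P(E)>1/2$. A call is *long* if it lasts more than $(m+1)\ell$. For large $T$, this has probability
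$$\psi=\bar F\big(\sigma(m+1)\ell\big)\ge\bar F\big(\sigma(1+\delta)T\big).$$
Markov's inequality gives $\nu\psi\le\nu\mu/T\to0$.

For $i\le\nu$, consider the event that call $i$ is launched in the first $m$ slots and no earlier call is long. It has probability at least $1/2-\nu\psi\ge1/4$, and it is independent of $\Delta_i$. Summing over $i$, the first long call is launched in the first $m$ slots with probability at least $\nu\psi/4$.

If that call is launched in slot $j$, it is pending throughout slots $j+1,\dots,j+m$. By restriction, each copy of $\mathcal M_0$ in those slots is passed with conditional probability at most $1/8$. The conditional probability that any of these slots is passed is therefore at most $m8^{-r}=2^{-r}\le1/2$. The controller fails with probability at least $\nu\psi/8$.

**• Comparison.** For large $T$, every blind controller thus fails with probability at least $q=\nu\psi/8$. By (9) and Assumption 1,
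$$\frac qp\ \ge\ T^{1-o(1)}\,\frac{\bar F(\sigma(1+\delta)T)}{\bar F((1-2\delta)T)}\ =\ T^{1-\gamma\log c-o(1)}\ \longrightarrow\ \infty.$$
Lemma 3 gives $\mathrm{Sep}(k)$. □

### C.5 The Lower Bound for Very Light Tails

Suppose $\Lambda$ is not doubling and $1\le\sigma<2$. Choose $\delta>0$ with $c=\sigma(1/2+2\delta)<1$.

The ratio $\Lambda(t)/\Lambda(ct)$ is unbounded as $t\to\infty$ through the integers. Otherwise, monotonicity would give $\Lambda(t)=O(\Lambda(c't))$ over the reals for any $c'\in(c,1)$. Iterating this bound would make $\Lambda$ doubling.

We can therefore choose integers $t_1<\dots<t_{k+1}$, with $t_1$ arbitrarily large, such that $u_i=\lceil\delta t_i\rceil\le2\delta t_i$, the intervals $[u_i,u_i+t_i]$ are disjoint, and
$$\Lambda(t_i)\ge4k\,\Lambda(ct_i).\tag{10}$$

The task has one binary alarm. It occurs at time $u_i$, with deadline $t_i$, with probability $1/(Z\bar F(t_i))$, where $Z$ is the normalizing constant. By launching at the alarm, a timed controller completes except with probability at most $p=(k+1)/Z$.

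Fix a blind controller and its seed. If no call ever returned, it would launch at most $k$ calls, at times determined by the seed. Choose $i$ such that none of these times lies in $[u_i,u_i+t_i]$.

Let $E$ be the event that each of the first $2k$ terms of the duration sequence exceeds $u_i+t_i/2$. It is independent of the alarm, and (10) gives
$$\mathbb P(E)\ge\bar F(ct_i)^{2k}\ge\bar F(t_i)^{1/2}.$$

On $E$, nothing returns by time $u_i+t_i/2$, so no call is launched in $[u_i,u_i+t_i/2]$. A $(2k+1)$-th launch requires some worker to have finished two calls, so it comes after $u_i+t_i$. Any of the first $2k$ calls launched after $u_i+t_i/2$ returns after $u_i+t_i$. An alarm at $u_i$ is therefore unanswered.

For every seed, Lemma 2 now gives a failure probability of at least
$$\frac12\cdot\frac{\bar F(t_i)^{1/2}}{Z\bar F(t_i)}\ \ge\ q:=\frac1{2Z\bar F(t_1)^{1/2}}.$$
Since $p/q=2(k+1)\bar F(t_1)^{1/2}\to0$, Lemma 3 gives $\mathrm{Sep}(k)$. □

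### C.6 Finiteness for Immediate Launch

If $\gamma=0$, then $\sigma_{\rm imm}\ge\sigma_\infty=\infty$.

Suppose $\gamma>0$. Choose $c>1$ with $\gamma\log c>2$, so that $\bar F(cy)\le y^{-2}\bar F(y)$ for large $y$.

At unit speed, launches are at least $\Delta_{\min}$ apart. By a union bound over the calls launched before $x$, the wait from $x$ to the next launch exceeds $y$ with probability at most $\sum_{i\ge0}\bar F(y+i\Delta_{\min})$. If $R_F(x)>\sigma t$, then either this wait or the next call exceeds $\sigma t/2$. Hence
$$\mathbb P(R_F(x)>\sigma t)\le2\sum_{i\ge0}\bar F(cy_i),\qquad y_i=\frac{\sigma t/2+i\Delta_{\min}}{c}.$$
For large $\sigma$ and all $t\ge\Delta_{\min}$, every $y_i$ is large and at least $t$, and $2\sum_iy_i^{-2}\le1$. The right side is then at most $\bar F(t)$. For $t<\Delta_{\min}$ we have $\bar F(t)=1$.

Thus $R_F(x)/\sigma\preceq F$ for all $x$, and Theorem 1 gives $\sigma_{\rm imm}<\infty$. This completes the proof of Theorem 3. □
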